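\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\smallsection}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}

\title{Partially-Typed NER Error Bounds:\\ A Short Proof from the Set of Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A named entity recognition (NER) model is often trained on several corpora, each annotated with only some of the entity types.
Zhi et al.\ (2020) proved that, when the partial annotations jointly determine the full one, the full sentence-level error rate lies between the mean and the sum of the partial error rates.
Their proof uses a lemma, established in two directions and partly by contradiction, together with a separate inequality between score margins.
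Here, we obtain both bounds from one observation: each error event says that the set of highest-scoring label sequences is not contained in a target set.
The proof takes a few lines, needs no lemma or case distinction, and covers arbitrary scores, including ties.
We also show that the hypothesis of the theorem always holds in its original setting.
\end{abstract}

\section{Introduction}

Named entity recognition (NER) is the task of marking the entities in a sentence and giving each a type.
The available corpora often cover different types.
For example, in \textit{Ada visited Paris}, a corpus of person names marks only \textit{Ada}, and a corpus of locations marks only \textit{Paris}.
Several methods train a single recognizer from such partially-typed corpora \citep{greenberg2018,huang2019,k2023}.
Since each corpus reveals only some of the recognizer's mistakes, one would like to know what the partial error rates imply about the full one.

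\citet{zhi2020} answered this question: with $N$ corpora, the full error rate is at least the mean and at most the sum of the $N$ partial error rates.
Inequalities of this shape are known for predictors that return a single output \citep{cour2011,dembczynski2012,wu2020}.
However, the error rates of Zhi et al.\ are defined by comparing maximal scores over different sets, with ties counted as errors, and most of their proof is spent relating these comparisons to one another.
We know of no other published proof of their statement.

Here, we express all of the comparisons through one set.
This note makes two contributions.
\begin{itemize}
\item We give a short, self-contained proof of Theorem~1 of \citet{zhi2020}.
It yields both inequalities at once, with the largest partial error rate as the lower bound.
\item We show that the hypothesis of that theorem follows from the problem setting, so the bounds hold there unconditionally.
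\end{itemize}

\section{Partially-Typed Dataset Analysis}

We recall the setting and the models of \citet{zhi2020}, keeping their notation.
We then state and prove the theorem, and compare the proof with earlier ones.

\subsection{Problem Setting}
\label{sec:setting}

There are $N\ge 1$ corpora $\D_1,\dots,\D_N$.
Corpus $\D_i$ marks the entities whose types belong to a set $\T_i$ and gives every remaining token the label \texttt{O}.
The goal is one recognizer for the types in $\T_{all}=\T_1\cup\dots\cup\T_N$.
All probabilities below refer to one arbitrary distribution over pairs $(X,\y)$, where $X$ is a sentence and $\y$ is its fully-typed label sequence.

\subsection{Sequence Labeling}
\label{sec:labeling}

A label sequence assigns one label to each token.
A label is either \texttt{O} or a type in $\T_{all}$ with a positional prefix, such as \texttt{S-PER} for a one-token person name.
The label sequences for $X$ form a finite set $\Y(X)$, which contains $\y$.

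A model gives a real score $\varphi(X,\z)$ to each $\z\in\Y(X)$.
In a conditional random field (CRF), this score is a product of local potentials, but we assume nothing about its form.

\subsection{Potential of Partially-Typed Datasets}

Let $\T_i(\z)$ be the sequence obtained from $\z$ by changing to \texttt{O} every label whose type is outside $\T_i$.
The sequences that agree with $\y$ on the types in $\T_i$ form the set
\[
\Y_{\T_i}(X,\y)=\{\z\in\Y(X):\T_i(\z)=\T_i(\y)\},
\]
which we abbreviate to $\Y_i$.
With the convention $\max\emptyset=-\infty$, the full and partial sentence-level error rates are
\begin{align}
E_{all}&=\Pr\Big[\varphi(X,\y)\le\max_{\z\in\Y(X)\setminus\{\y\}}\varphi(X,\z)\Big],
\label{eqn:all}\\
E_{\T_i}&=\Pr\Big[\max_{\z\in\Y_i}\varphi(X,\z)\le\max_{\z\in\Y(X)\setminus\Y_i}\varphi(X,\z)\Big].
\label{eqn:part}
\end{align}

\begin{theo}[\citealp{zhi2020}]
\label{the:main}
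Suppose that $\{\y\}=\Y_1\cap\dots\cap\Y_N$ for all $X$ and $\y$. Then
\[
\frac1N\sum_{i=1}^N E_{\T_i}\;\le\;\max_{i}E_{\T_i}\;\le\;E_{all}\;\le\;\sum_{i=1}^N E_{\T_i}.
\]
\end{theo}

\begin{proof}
Let $M$ be the set of all maximizers of $\varphi(X,\cdot)$ on $\Y(X)$.
For any $S\subseteq\Y(X)$,
\begin{equation}
\max_{\z\in S}\varphi(X,\z)\le\max_{\z\in\Y(X)\setminus S}\varphi(X,\z)
\quad\Longleftrightarrow\quad M\not\subseteq S,
\label{eqn:key}
\end{equation}
since both sides say that the highest score is attained outside $S$.
Hence
\[
E_{all}=\Pr\big[M\not\subseteq\{\y\}\big]
\qquad\text{and}\qquad
E_{\T_i}=\Pr\big[M\not\subseteq\Y_i\big].
\]
As $\{\y\}=\bigcap_i\Y_i$, the event $M\not\subseteq\{\y\}$ is the union of the $N$ events $M\not\subseteq\Y_i$.
Its probability is therefore at most the sum of their probabilities, and at least their maximum, which is at least their mean.
\end{proof}

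This completes the proof of the theorem.
Separately, we note that its hypothesis never has to be checked in the present setting.

\begin{prop}
\label{prop:auto}
In the setting of Sections~\ref{sec:setting} and~\ref{sec:labeling}, $\{\y\}=\Y_1\cap\dots\cap\Y_N$ for all $X$ and $\y$.
\end{prop}

\begin{proof}
Every type belongs to some $\T_i$.
So a label of $\z$ other than \texttt{O} survives in at least one of $\T_1(\z),\dots,\T_N(\z)$, and it becomes \texttt{O} wherever it does not survive.
A label \texttt{O} remains \texttt{O} in all of them.
These $N$ sequences thus determine $\z$ token by token, and they equal $\T_1(\y),\dots,\T_N(\y)$ exactly when $\z=\y$.
\end{proof}

\subsection{Connection to Existing Proofs}
\label{sec:connection}

\smallsection{Connection to the Original Proof}
The fact that the full error event is the union of the partial ones is due to \citet{zhi2020}: it is their Lemma~1, stated there with indicator functions.
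The use of the union bound is also theirs, and the inequality $E_{\T_i}\le E_{all}$ appears within their proof.
Before the union bound, their argument has three steps.
\begin{enumerate}
\item It checks that a fully correct prediction has no partial error.
\item It proves the converse by contradiction. This involves choosing the best incorrect sequence, showing that it is a global maximizer, choosing a type set that separates it from $\y$, and comparing the two restricted maxima for that type set.
\item It derives the lower bound from an inequality between the full and partial score margins.
\end{enumerate}
Equivalence~\eqref{eqn:key} replaces all three steps.
The set $M$ does not depend on $i$ or $\y$, so the $N+1$ score comparisons become containment tests on the same set.
What remains of the lemma is the definition of an intersection.
The original proof is already elementary, and the gain lies in removing these steps without adding any tool.

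\smallsection{Connection to Bounds for Single Predictions}
Two earlier results give Theorem~\ref{the:main} when the maximizer is always unique.
In multi-label classification with $N$ labels, the subset $0/1$ loss lies between the normalized Hamming loss and $N$ times that loss; see Lemma~2 of \citet{wu2020}, who credit the argument to \citet{dembczynski2012}.
The same comparison applies to the $N$ masked versions of a predicted sequence.
In partial label learning, \citet{cour2011} bound the true error between the partial error and $1/(1-\varepsilon)$ times the partial error.
Here $\varepsilon$ bounds the conditional probability that any given wrong label is among the candidates.
Taking $\Y_i$ as the candidate set, with $i$ uniformly random, allows $\varepsilon=1-1/N$.

Our proof can be read as the Hamming loss comparison with the set $M$ in place of a single prediction.
This change is what accommodates ties, for which the rates in Equation~\eqref{eqn:part} need not be those of any one highest-scoring sequence.

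\section{Examples}

We illustrate the role of ties and then check that the constants cannot be improved.
In each example, every gold label is \texttt{O}.
The proof of Theorem~\ref{the:main} does not depend on this section.

\smallsection{Tied Scores}
Take $\T_1=\{\texttt{PER}\}$, $\T_2=\{\texttt{LOC}\}$, and a single one-token sentence with $M=\{\texttt{S-PER},\texttt{S-LOC}\}$.
Then $\texttt{S-PER}\in\Y_2\setminus\Y_1$ and $\texttt{S-LOC}\in\Y_1\setminus\Y_2$, so $E_{\T_1}=E_{\T_2}=E_{all}=1$.
Yet either maximizer alone makes only one partial error, so breaking the tie changes the error rates.

This example also shows why the non-strict inequality in Equation~\eqref{eqn:part} matters.
We take it from the displayed definition of Zhi et al., which is the one their proof uses.
If a partial prediction were accepted whenever \emph{some} maximizer lay in $\Y_i$, both partial rates here would be zero and the upper bound would fail.

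\smallsection{Equality Cases}
Take $\T_i=\{\tau_i\}$ for distinct types $\tau_1,\dots,\tau_N$.
First consider a single $N$-token sentence whose only maximizer is $(\texttt{S-}\tau_1,\dots,\texttt{S-}\tau_N)$.
Every error rate is $1$, so the lower bounds are attained.
Next consider $N$ distinct, equally likely one-token sentences, where the only maximizer for the $j$th is $\texttt{S-}\tau_j$.
Then $E_{\T_i}=1/N$ and $E_{all}=1$, so the upper bound is attained.

\section{Related Work}

Besides the closest results, discussed in Section~\ref{sec:connection}, two lines of work provide the background for this note.

\subsection{Sequence Labeling}

\citet{lafferty2001} introduced CRFs, and \citet{lample2016}, among others, combined them with neural encoders for NER.
Theorem~\ref{the:main} applies to these models and to any other model that scores a finite set of label sequences.

\subsection{Training with Incomplete Annotations}

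\citet{greenberg2018} train a CRF on corpora with different type sets by maximizing the marginal likelihood of the observed annotations.
\citet{huang2019} also learn one tagger from several such corpora, and \citet{k2023} allow the types of different corpora to overlap in meaning.
\citet{jie2019} and \citet{effland2021} treat corpora in which individual entity annotations are missing.
For general classification from candidate label sets, \citet{liu2014} give conditions under which empirical risk minimization succeeds.

\section{Conclusion}

We gave a short proof of the bounds of \citet{zhi2020} between full and partial error rates.
Each error is a failure of the set of maximizers to lie in a target set, so intersecting the target sets takes the union of the errors.
We also showed that the hypothesis of the theorem is automatic when the partial annotations arise by masking types.

The proof of Theorem~\ref{the:main} uses nothing about the sets $\Y_i\subseteq\Y(X)$ except their intersection.
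It therefore applies unchanged to other partial annotations, such as those that merge fine types into coarse ones, whenever they jointly determine the full annotation.
Like the original, it compares error rates under a common distribution.
Corpora drawn from different domains would require a further assumption relating those domains.

\begin{thebibliography}{12}

\bibitem[Cour et~al.(2011)]{cour2011}
T.~Cour, B.~Sapp, and B.~Taskar.
Learning from partial labels.
\emph{Journal of Machine Learning Research}, 12:1501--1536, 2011.

\bibitem[Dembczy\'nski et~al.(2012)]{dembczynski2012}
K.~Dembczy\'nski, W.~Waegeman, W.~Cheng, and E.~H\"ullermeier.
On label dependence and loss minimization in multi-label classification.
\emph{Machine Learning}, 88:5--45, 2012.

\bibitem[Effland and Collins(2021)]{effland2021}
T.~Effland and M.~Collins.
Partially supervised named entity recognition via the expected entity ratio loss.
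\emph{Transactions of the Association for Computational Linguistics}, 9, 2021.

\bibitem[Greenberg et~al.(2018)]{greenberg2018}
N.~Greenberg, T.~Bansal, P.~Verga, and A.~McCallum.
Marginal likelihood training of BiLSTM-CRF for biomedical named entity recognition from disjoint label sets.
In \emph{EMNLP}, 2018.

\bibitem[Huang et~al.(2019)]{huang2019}
X.~Huang, L.~Dong, E.~Boschee, and N.~Peng.
Learning a unified named entity tagger from multiple partially annotated corpora for efficient adaptation.
In \emph{CoNLL}, 2019.

\bibitem[Jie et~al.(2019)]{jie2019}
Z.~Jie, P.~Xie, W.~Lu, R.~Ding, and L.~Li.
Better modeling of incomplete annotations for named entity recognition.
In \emph{NAACL-HLT}, pages 729--734, 2019.

\bibitem[Karthikeyan K et~al.(2023)]{k2023}
Karthikeyan K, Y.~Vyas, J.~Ma, G.~Paolini, N.~A. John, S.~Wang, Y.~Benajiba, V.~Castelli, D.~Roth, and M.~Ballesteros.
Taxonomy expansion for named entity recognition.
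In \emph{EMNLP}, pages 6895--6906, 2023.

\bibitem[Lafferty et~al.(2001)]{lafferty2001}
J.~Lafferty, A.~McCallum, and F.~Pereira.
Conditional random fields: Probabilistic models for segmenting and labeling sequence data.
In \emph{ICML}, 2001.

\bibitem[Lample et~al.(2016)]{lample2016}
G.~Lample, M.~Ballesteros, S.~Subramanian, K.~Kawakami, and C.~Dyer.
Neural architectures for named entity recognition.
In \emph{NAACL-HLT}, 2016.

\bibitem[Liu and Dietterich(2014)]{liu2014}
L.-P. Liu and T.~G. Dietterich.
Learnability of the superset label learning problem.
In \emph{ICML}, 2014.

\bibitem[Wu and Zhu(2020)]{wu2020}
G.~Wu and J.~Zhu.
Multi-label classification: do Hamming loss and subset accuracy really conflict with each other?
In \emph{NeurIPS}, 2020. arXiv:2011.07805.

\bibitem[Zhi et~al.(2020)]{zhi2020}
S.~Zhi, L.~Liu, Y.~Zhang, S.~Wang, Q.~Li, C.~Zhang, and J.~Han.
Partially-typed NER datasets integration: Connecting practice to theory.
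arXiv:2005.00502, 2020.

\end{thebibliography}

\end{document}
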